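# The Asymptotic Optimal Partition of an Integer Program and a Nonsubstitution Theorem with Indivisibilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the data of a linear program are rational functions of a real time parameter $t$, its optimal partition is eventually constant. Integrality constraints destroy this steady state. We prove that a statistical steady state survives. Consider a mixed-integer program whose relaxation has a strictly feasible dual and whose data are convergent Puiseux series in $1/t$, with rational coefficients in the constraint matrix. Then every partition is optimal for a well-defined long-run fraction of the time, and the integrality gap has a limit law on finitely many scales $t^e$. The fraction can be $6/\pi^2$, and it can fail to exist if the matrix contains one irrational constant. We apply the result to Leontief economies with such data, indivisible processes, no joint production, and a unique optimal divisible technique. There the long-run frequencies are the same for almost every rescaling of every sufficiently fast growing Puiseux demand path.

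**Key Words:** Asymptotic Integer Programming, Optimal Partition, Equidistribution of Lattices, Integrality Gap, Nonsubstitution Theorem

## 1 Introduction

A linear program whose data vary regularly with time eventually settles down. Jeroslow [15] showed that rational data lead to a basis that is optimal for all large $t$. Hasfura-Buenaga, Holder, and Stuart [14] proved that the optimal partition stabilizes under a non-oscillation condition on the minors of the data. From this they obtained a dynamic counterpart of Samuelson's Nonsubstitution Theorem [22]. These results need perfectly divisible activities. This paper determines what remains of them when some activities come in whole units.

For a fixed set $J\subseteq\{1,\dots,n\}$ and a real parameter $t$, we study

$$MIP(t)\qquad \min\{c^T(t)x : A(t)x=b(t),\ x\ge 0,\ x_j\in\mathbb Z \text{ for } j\in J\}.$$

Its linear relaxation is $LP(t)$. When $MIP(t)$ is solvable, its *optimal partition* is $(B(t)|N(t))$. Here $B(t)$ indexes the variables that are positive in some optimal solution, and $N(t)$ indexes the rest.

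Let $\mathbb F$ be the field of functions given for large $t$ by a convergent Puiseux series $\sum_{j\ge j_0}\alpha_jt^{-j/q}$ with real coefficients. Let $\mathbb F_{\mathbb Q}$ be the subfield in which all $\alpha_j$ are rational. It contains $\mathbb Q(t)$ and functions such as $\sqrt{t+1}$, $e^{1/t}$, and $\tan^{-1}(1/t)$.

**Assumption 1** *The entries of $A$ lie in $\mathbb F_{\mathbb Q}$, and the entries of $b$ and $c$ lie in $\mathbb F$.*

**Assumption 2** *For large $t$, the dual of $LP(t)$ is strictly feasible. Equivalently, $A(t)x=0$, $x\ge0$, and $c^T(t)x\le0$ imply $x=0$.*

Assumption 2 is the dual half of the interiority assumption in [14]. It makes the level sets compact, so $MIP(t)$ is solvable whenever it is feasible.

The *density* of a set $\Theta$ of times is $\operatorname{dens}\Theta=\lim_{T\to\infty}|\Theta\cap[0,T]|/T$, if the limit exists. Our main result, Theorem 1, is that under Assumptions 1 and 2 the times at which a given partition is optimal have a density. The data are deterministic, and we assume no genericity or nondegeneracy.

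Three lines of earlier work are close to this one.

- **Integer time.** Suppose that $t$ is an integer and the data are integer polynomials. Calegari and Walker [5], Chen, Li, and Sam [6], Shen [25], and Bogart, Goodrick, and Woods [3] showed that feasibility is eventually periodic and that solution counts and optimal values are eventually quasi-polynomial. Example 1 shows that these results do not predict the behavior in continuous time.
- **A fixed matrix.** Gomory [12] found periodicity in the right-hand side, and Oertel, Paat, and Weismantel [20] studied the resulting distributions.
- **Particular families.** Limit laws are known for the approximation problem of Erdős, Szüsz, and Turán [1, 10, 17] and for Frobenius numbers [19]. The papers [1, 19] derive them from the equidistribution of lattices.

We know of no earlier limit theorem for general integer programs whose matrix varies with real time.

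Our proof also uses the equidistribution of lattices, through a theorem of Bersudsky, Shah, and Xing [2] that extends work of Ratner [21] and Shah [24]. That theorem does not apply directly. It requires a curve of lattices that does not degenerate, whereas the level sets of $MIP(t)$ may be thin in some lattice directions and wide in others. It also concerns continuous functions of the lattice, whereas the optimal partition depends on exact ties and on lower order terms of the data. We overcome the first difficulty by locating the optimal solution one group of coordinates at a time. This is in the spirit of Lenstra's algorithm and its parametric form [9, 18]. We overcome the second with a chain of invariant subspaces that decides each linear comparison.

Section 2 proves that the optimal partition has limiting frequencies. Section 3 gives limit laws for the optimal solution and the integrality gap. Section 4 contains the economic results, and Section 5 lists open questions.

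We use the following notation. The leading exponent of $f\in\mathbb F$ is $\deg f$, with $\deg 0=-\infty$. The field $\mathbb F$ is real closed and is ordered by eventual sign. It consists of the germs definable in the polynomially bounded o-minimal structure $\mathbb R_{\rm an}$ [8]. An affine map with coefficients in $\mathbb F$ is *$\mathbb F$-affine*. Norms are Euclidean, and $t$ is always taken sufficiently large.

Upper density is defined with $\limsup$ and outer measure. A set of upper density zero is *negligible*. For functions on a set $\Theta$ of times, we write $f\preceq g$ if the upper density of
$$\{t\in\Theta:|f(t)|>R|g(t)|\}$$
tends to $0$ as $R\to\infty$. We write $f\asymp g$ if $f\preceq g\preceq f$. These relations are transitive, and they respect sums, products, maxima, and minima of nonnegative functions. If $t^\theta\preceq1$ on $\Theta$ for some $\theta>0$, then $\Theta$ is negligible. To *split* $\Theta$ is to partition it into finitely many pieces and discard the negligible ones.

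## 2 The Asymptotic Optimal Partition of an Integer Program

The first example shows the kind of steady state to expect, and why the matrix must have rational coefficients.

**Example 1** For a positive function $\alpha(t)$, consider
$$\min\{w:\ 1\le q\le t,\ \ |\alpha(t)q-p|\le \tfrac1{2t}+w,\ \ w\ge0,\ \ p,q\in\mathbb Z_{\ge0}\}.$$
After slack variables are added, this program satisfies Assumption 2. Let $Z$ be the set of times at which $w=0$ at optimality.

First take $\alpha(t)=t$. Every positive integer belongs to $Z$. For real $t\in[k,k+1)$, membership means that $t$ is within $1/(2tq)$ of a reduced fraction $p/q$ with $q\le k$. Distinct such fractions are at least $1/(qq')\ge 1/(2kq)+1/(2kq')$ apart, so these neighborhoods do not overlap. With $\phi$ denoting Euler's function,
$$|Z\cap[k,k+1)|=(1+o(1))\sum_{q\le k}\frac{\phi(q)}{kq}\ \longrightarrow\ \frac6{\pi^2}.$$
This is the classical calculation of [10]. Thus $w$ vanishes at every integer time, but only $6/\pi^2$ of the time overall.

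Now let $\alpha$ be any positive irrational constant. We use standard facts on continued fractions [13]. By Hurwitz's theorem, $|\alpha q-p|<1/(\sqrt5q)$ has solutions with $q$ arbitrarily large, and each gives $[q,\sqrt5q/2]\subseteq Z$. If $q_k$ are the denominators of the convergents, then $|\alpha q-p|>1/(q_k+q_{k+1})$ whenever $1\le q<q_{k+1}$. So $Z$ misses $[(q_k+q_{k+1})/2,\,q_{k+1})$. Moreover, $q_{k+1}\ge\sqrt2q_k$ infinitely often, because $q_{k+2}\ge2q_k$. Hence both $Z$ and its complement contain intervals $[T,1.1T]$ with $T$ arbitrarily large, and $Z$ has no density. Therefore $\mathbb Q$ cannot be replaced in Assumption 1 by any larger subfield of $\mathbb R$.

### 2.1 Frames

Let $g\in GL_k(\mathbb F)$. For a subspace $U\subseteq\mathbb R^k$ with basis $u_1,\dots,u_j$, set
$$\delta_g(U)=\deg\|gu_1\wedge\dots\wedge gu_j\|,\qquad \delta_g(0)=0.$$
This is the rate at which $g$ expands volume on $U$. It takes finitely many values, since the degree takes finitely many values on a finite-dimensional real space of Puiseux vectors. The standard inequality for Gram determinants and the formula for the volume of a dual basis give
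$$\delta_g(U+V)+\delta_g(U\cap V)\le\delta_g(U)+\delta_g(V),\tag{1}$$
$$\delta_{g^{-T}}(U^\perp)=\delta_g(U)-\delta_g(\mathbb R^k).\tag{2}$$

We call $g$ *non-contracting* if $\delta_g\ge0$, and *balanced* if in addition $\delta_g(\mathbb R^k)=0$. An integer matrix is *primitive* if it consists of the first $s\ge1$ rows of a unimodular matrix.

Part (c) of the first lemma is the main use of rational coefficients. Its proof is the slope and Galois argument familiar from Diophantine approximation [4, 11].

**Lemma 1**

(a) *The inverse transpose of a balanced matrix is balanced. So is a block triangular matrix over $\mathbb F$ with balanced diagonal blocks.*

(b) *If $g$ is non-contracting, there is a balanced $f$ with $\|fv\|\le\|gv\|$ for all $v$.*

(c) *Suppose that $g\in GL_k(\mathbb F_{\mathbb Q})$ and $\delta_g(U)\le0$ for some $U\ne0$. Then there are a primitive matrix $\Pi$ and a balanced matrix $f$ such that $\|f\Pi g^T\|\le1$, and the row space $V$ of $\Pi$ satisfies $\delta_g(V)\le0$.*

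**Proof:** Inequality (1) gives the following test. If $\delta_g(U)=0$, and $\delta_g\ge0$ on all subspaces contained in $U$ or containing $U$, then $g$ is non-contracting.

(a) The first claim follows from (2). For the second it suffices to treat two blocks, and we apply the test to the invariant coordinate subspace.

(b) By (1) there is a largest $U$ with $\delta_g(U)=0$. If $U=\mathbb R^k$, take $f=g$. Otherwise let
$$\theta=\min_{V\supsetneq U}\frac{\delta_g(V)}{\dim V-\dim U}>0.$$
Let $P$ be the orthogonal projection onto $gU$, and put $g'=(P+t^{-\theta}(I-P))g$. Then $\|g'v\|\le\|gv\|$. We have $\delta_{g'}(V)=\delta_g(V)$ for $V\subseteq U$, and
$$\delta_{g'}(V)=\delta_g(V)-\theta(\dim V-\dim U)\quad\text{for }V\supseteq U.$$
By the test $g'$ is non-contracting, and $\delta_{g'}$ vanishes on a subspace larger than $U$. At most $k$ repetitions produce $f$.

(c) Extend $\delta_g$ to subspaces of $\mathbb C^k$ by using the Hermitian norm. It still takes finitely many values and satisfies (1). Let $\eta\le0$ be the minimum of $\delta_g(V)/\dim V$ over nonzero complex subspaces. By (1) the minimizers are closed under sums, so there is a largest minimizer $V$.

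Write $\bigwedge^jg=\sum_eG_et^e$, where the matrices $G_e$ are rational. For a subspace with Plücker vector $\omega$, the value of $\delta_g$ is the largest $e$ with $G_e\omega\ne0$. Hence $\delta_g$ is invariant under all field automorphisms of $\mathbb C$, and so is $V$. The reduced echelon basis of $V$ is therefore rational.

Let the rows of $\Pi$ be a basis of $V\cap\mathbb Z^k$. Then $\Pi$ is primitive. Gram–Schmidt over $\mathbb F$ gives $g\Pi^T=OK$, where $O$ has orthonormal columns and $K$ is invertible. By the choice of $\eta$ and $V$, the matrix $t^{-\eta}K$ is balanced. So $f=t^\eta K^{-T}$ is balanced, and $f\Pi g^T=t^\eta O^T$ has norm at most $1$. ■

A *frame* on $\mathbb Z^p$ is an affine map $\varphi(t):u\mapsto f(t)u+z(t)$, with $f$ balanced and $z\in\mathbb F^p$. We allow the trivial case $p=0$. A function $u:\Theta\to\mathbb Z^p$ is *confined* if $\Theta$ can be split so that on each piece $\|\varphi(t)u(t)\|\preceq1$ for some frame $\varphi$.

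The next result is due to Bersudsky, Shah, and Xing [2, Propositions 1.6 and 5.13, Theorems 1.7 and 2.5]. They state the limit for $\varphi$, which is equivalent because $\beta$ converges.

**Lemma 2** *Let $\mathcal G\subseteq SL_k(\mathbb R)$ be a closed connected subgroup with a lattice $\Gamma$. Let $\varphi:[0,\infty)\to\mathcal G$ be continuous and definable in a polynomially bounded o-minimal structure. Suppose that $\varphi(t)(v_1\wedge\dots\wedge v_j)\not\to0$ for all linearly independent $v_1,\dots,v_j$. Then there are a definable curve $\beta(t)$, converging in $\mathcal G$, and a closed connected subgroup $L\subseteq\mathcal G$ with the following properties. The curve $h=\beta\varphi$ lies in $L$, the orbit $X=L\Gamma/\Gamma$ is closed and carries an $L$-invariant probability measure $\mu$, and*
$$\frac1T\int_0^T\psi(h(t)\Gamma)\,dt\to\int_X\psi\,d\mu\qquad\text{for all }\psi\in C_c(X).$$

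We apply this with $\mathcal G=SL_p(\mathbb R)\ltimes\mathbb R^p\subseteq SL_{p+1}(\mathbb R)$ and $\Gamma=SL_p(\mathbb Z)\ltimes\mathbb Z^p$. Given a frame $\varphi$, divide its first coordinate by $\det f$, which has a finite nonzero limit. Extend the result as a constant for small $t$. By Lemma 1(a), the hypotheses of Lemma 2 hold.

We call the resulting frame $h$ the *reduced form* of $\varphi$. Since $h\varphi^{-1}$ converges to an invertible affine map, $\|\varphi u\|\preceq1$ is equivalent to $\|hu\|\preceq1$. The *window* of radius $R$ is
$$\mathcal W_R(t)=\{u\in\mathbb Z^p:\|h(t)u\|\le R\}.$$

Outside a set of times of arbitrarily small upper density, $h(t)\Gamma$ stays in a compact set. On such a set, the affine lattice $h(t)\mathbb Z^p$ has bounded covering radius and minimum distance bounded away from zero. Thus every frame $\varphi$, with linear part $f$, satisfies
$$\|\varphi(t)u(t)\|\preceq1\quad\text{for some function }u(t)\in\mathbb Z^p\text{ defined for all large }t,\tag{3}$$
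$$\|f(t)w(t)\|\succeq1\quad\text{for every function }w(t)\in\mathbb Z^p\setminus\{0\}.\tag{4}$$

The leading term of a linear comparison may vanish on a set of positive $\mu$-measure. The next lemma shows that lower order terms then decide the comparison in a consistent way.

**Lemma 3** *Let $h$ be a reduced frame, and let $\Lambda$ be a finite set of $\mathbb F$-affine functions on $\mathbb R^p\times\mathbb R^p$. There is a finite nonempty set $E\subset\mathbb Q$ such that the following holds for all $\varepsilon\in(0,\frac12)$ and all $R>0$ with $R^2\notin\mathbb Z$.*

*There are finitely many disjoint sets of times, called phases, whose densities exist and sum to more than $1-\varepsilon$. On each phase, $\mathcal W_R(t)$ can be listed as $u_1(t),\dots,u_r(t)$, with $r\ge0$ constant, in such a way that for all $\lambda\in\Lambda$ and all $i,j$, either $\lambda(t,u_i(t),u_j(t))=0$ throughout the phase, or there are constants $\alpha\ne0$ and $e\in E$ with*
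$$\left|\frac{\lambda(t,u_i(t),u_j(t))}{\alpha t^e}-1\right|\le\varepsilon\quad\text{throughout the phase.}\tag{5}$$

**Proof:** Let $L$ act diagonally on $\mathbb R^{2p}$. For $\lambda\in\Lambda$, the function $\tilde\lambda(t,y)=\lambda(t,h(t)^{-1}y)$ is $\mathbb F$-affine. We construct a decreasing chain of $L$-invariant affine subspaces, beginning with $S_0=\mathbb R^{2p}$.

If $S_l$ is empty, or if $\tilde\lambda$ vanishes identically on it, stop. Otherwise let $e_l$ be the largest degree among the coefficients of $\tilde\lambda$ restricted to $S_l$. On bounded subsets of $S_l$, the function $t^{-e_l}\tilde\lambda$ converges uniformly to a nonzero real affine function $\lambda_l$. Set
$$S_{l+1}=\{y\in S_l:\lambda_l(\gamma y)=0\text{ for all }\gamma\in L\}.$$
This set is $L$-invariant and properly contained in $S_l$, so the construction ends. Let $E$ contain $0$ and all the exponents $e_l$, for all $\lambda$.

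If $x\in S_l\setminus S_{l+1}$, then $\gamma\mapsto\lambda_l(\gamma x)$ is a nonzero analytic function on the connected group $L$. So is $\gamma\mapsto\|\gamma u\|^2-R^2$ for $u\in\mathbb Z^p$, as one sees at the identity. Call $\gamma_0\in L$ *regular* if none of these functions, for integer $x$ and $u$, vanishes at $\gamma_0$. Almost every element of $L$ is regular.

A regular $\gamma_0$ has an open neighborhood $O$ with three properties.

- The set $O$ injects into $X$, and its image has $\mu$-null boundary.
- The set $\{u\in\mathbb Z^p:\|\gamma u\|\le R\}$ is the same set $\{x_1,\dots,x_r\}$ for all $\gamma\in O$.
- If a pair $x=(x_i,x_j)$ lies in $S_l\setminus S_{l+1}$, then $\lambda_l(\gamma x)/\lambda_l(\gamma_0x)$ is within $\varepsilon/2$ of $1$ on $O$.

Finitely many such images cover a set of measure greater than $1-\varepsilon$. Make them disjoint by taking differences, which preserves null boundaries. Each resulting set defines a phase, namely the large $t$ for which $h(t)\Gamma$ lies in it. By Lemma 2, the density of the phase is the measure of the set.

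On a phase, write $h(t)=\gamma(t)\zeta(t)$ with $\gamma(t)\in O$ and $\zeta(t)\in L\cap\Gamma$. The window consists of the points $u_i(t)=\zeta(t)^{-1}x_i$. For $x=(x_i,x_j)$ we have
$$\lambda(t,u_i(t),u_j(t))=\tilde\lambda(t,\gamma(t)x).$$
This is zero if $x$ belongs to the last member of the chain. Otherwise $x\in S_l\setminus S_{l+1}$ for some $l$. Then $\gamma(t)x$ stays in a bounded part of $S_l$, and (5) holds for large $t$ with $e=e_l$ and $\alpha=\lambda_l(\gamma_0x)$. ■

The fact that $E$ is independent of $R$ and $\varepsilon$ gives the following consequence.

**Lemma 4** *Let $u$ be confined on $\Theta$, and let $\lambda$ be $\mathbb F$-affine. Then $\Theta$ can be split so that on each piece either $\lambda(t,u(t))=0$, or $\lambda(t,u(t))\asymp t^e$ for some $e\in\mathbb Q$.*

**Proof:** After splitting, $\|hu\|\preceq1$ for a reduced frame $h$. Let $E$ be given by Lemma 3. The times with $\lambda=0$ form one piece. Assign every other time to an element of $E$ nearest to $\log|\lambda|/\log t$.

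Given $\varepsilon$, choose $R$ so that $u(t)\in\mathcal W_R(t)$ outside a set of upper density $\varepsilon$. By Lemma 3 there is a constant $C$ such that, outside a set of upper density $2\varepsilon$, every nonzero value satisfies $C^{-1}t^e\le|\lambda|\le Ct^e$ for some $e\in E$. For large $t$, this $e$ is the assigned one. ■

### 2.2 Locating the Optimal Solutions

We now show that optimal solutions are confined. The first step describes a level set by its maximum slacks. This description does not use the direction of the objective, which is why $c$ may have irrational coefficients.

**Lemma 5** *Let $M$ be a real matrix with rows $M_1,\dots,M_q$. Suppose that $P=\{v:Mv\le\beta\}$ is nonempty and that $c^Tv$ has compact level sets on $P$, with minimum $z^*$. For $\rho\ge0$, define*
$$P(\rho)=\{v\in P:c^Tv\le z^*+\rho\},\qquad \sigma_i(\rho)=\max_{v\in P(\rho)}(\beta_i-M_iv),$$
*and let $\Omega=\{v:|M_iv|\le\sigma_i(\rho)\text{ for all }i\}$. Then $P(\rho)-P(\rho)\subseteq\Omega$, and $P(\rho)$ contains a translate of $\Omega/(2q)$. Moreover, $y_i\sigma_i(\rho)\le\rho$ for every optimal dual solution $y\ge0$.*

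**Proof:** The first inclusion is immediate. An optimal dual solution satisfies $c=-M^Ty$ and $c^Tv-z^*=\sum_iy_i(\beta_i-M_iv)$. Hence $y_i\sigma_i(\rho)\le\rho$, and $|c^Tv|\le q\rho$ on $\Omega$.

Let $v^*$ be optimal, and let $v^i$ attain $\sigma_i(\rho)$. At the point $v^\circ=\frac12v^*+\frac1{2q}\sum_iv^i$, slack $i$ is at least $\sigma_i(\rho)/(2q)$ and the objective is at most $z^*+\rho/2$. So $v^\circ+\Omega/(2q)\subseteq P(\rho)$. ■

The next lemma is the central step of the paper. Its parameter $u$ holds the coordinates that have already been located.

**Lemma 6** *Let $M$ be a matrix over $\mathbb F_{\mathbb Q}$ with $k$ columns, and let $c^1,\dots,c^r$ span $\mathbb F^k$. Assume that for large $t$, the inequalities $Mv\le0$ and $(c^1)^Tv\le0$ imply $v=0$. Let $u$ be confined on $\Theta$, let $\beta$ be $\mathbb F$-affine, and suppose that*
$$P=\{v:M(t)v\le\beta(t,u(t))\}$$
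*contains an integer point for each $t\in\Theta$. Let $v(t)$ be the integer point of $P$ that lexicographically minimizes $((c^1)^Tv,\dots,(c^r)^Tv)$. Then $(u,v)$ is confined.*

**Proof:** We use induction on $k$, the case $k=0$ being trivial. It suffices to find, after splitting, a primitive $\Pi$, a balanced $f$, and an $\mathbb F$-affine $\ell$ such that
$$\|f(t)\,(\Pi v(t)-\ell(t,u(t)))\|\preceq1.\tag{6}$$
Indeed, $(u,\Pi v)$ is then confined by Lemma 1(a). A constant unimodular change of variables preserves confinement and makes $\Pi v$ the first coordinates of $v$. The other coordinates solve a problem of the same kind, with fewer variables and with parameter $(u,\Pi v)$.

Delete the zero rows of $M$. If $c^1=0$, then $Mv\le0$ alone implies $v=0$, and we may delete $c^1$ from the list. So assume $c^1\ne0$. We use the notation of Lemma 5 for the objective $c^1$. The hypothesis implies that $M$ has full column rank.

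*Step 1: the slacks.* Split $\Theta$ so that one basis is primal and dual optimal for the relaxation throughout. Its optimal vertex $v^*$ and value $z^*$ are then $\mathbb F$-affine in $u$. Its dual solution $y$ is a fixed nonzero vector over $\mathbb F$.

Consider the dual of the linear program that defines $\sigma_i(\rho)$. Its feasible region depends only on $M$ and $c^1$, so its vertices form a fixed finite list over $\mathbb F$. Minimizing over these vertices gives
$$\sigma_i(\rho)=\min_j\,(\alpha_{ij}+\omega_{ij}\rho),$$
where $\alpha_{ij}$ is $\mathbb F$-affine in $u$ and $0\le\omega_{ij}\in\mathbb F$. At $u=u(t)$ we have $\alpha_{ij}\ge\sigma_i(0)\ge0$, so there is no cancellation in this formula.

By Lemma 4, we may split again so that $\alpha_{ij}\asymp t^{d_{ij}}$, where $d_{ij}=-\infty$ stands for $\alpha_{ij}=0$. Put
$$e_i(a)=\min_j\max\{d_{ij},\ a+\deg\omega_{ij}\}.$$
Then $\sigma_i(t^a)$ and $t^{e_i(a)}$ agree within a factor $\preceq1$ that is independent of $a\in\mathbb R$.

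*Step 2: implied equalities.* Suppose that some $e_i$ equals $-\infty$. Then $M_i(t)v(t)=\beta_i(t,u(t))$ on $\Theta$. For a fixed integer pair $(u,v)$, the function $M_iv-\beta_i(\cdot,u)$ is analytic on a half-line independent of the pair. It therefore vanishes identically or has countably many zeros.

After discarding countably many times, each pair $(u(t),v(t))$ makes this function vanish identically. Comparing coefficients at the leading power of $M_i$ gives $\Pi v(t)=\ell(u(t))$, with $\Pi$ a primitive row and $\ell$ a real affine function. This proves (6).

From now on, every $e_i$ is finite. It is continuous and piecewise linear, with finitely many pieces, rational intercepts, and slopes $0$ or $1$.

*Step 3: an ellipsoid for each level.* Let $I$ range over the sets of $k$ rows for which $M_I$ is invertible. Call $I$ *dominant* at $a$ if it maximizes $\deg\det M_I-\sum_{i\in I}e_i(a)$. Divide $\mathbb R$ at finitely many rational points into closed intervals, on each of which one $I$ is dominant and all $e_i$ are affine. With this $I$, define
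$$g_a=\operatorname{diag}(t^{e_i(a)})_{i\in I}\,M_I^{-T},\qquad \mathcal E_a=\{v:\|g_a^{-T}v\|\le1\}.$$

By Cramer's rule and dominance, each row $t^{-e_j(a)}M_j$ is a combination of the rows of $g_a^{-T}$ with coefficients bounded independently of $t$ and $a$. Lemma 5 now gives a function $C(t)\preceq1$ such that, for all real $a$,
$$P(t^a)\subseteq v^*+C(t)\mathcal E_a,\qquad P(t^a)\text{ contains a translate of }\mathcal E_a/C(t).\tag{7}$$

For rational $a$, the matrix $g_a$ has entries in $\mathbb F_{\mathbb Q}$. If the columns of $Y$ are a basis of $V$, then
$$\delta_{g_a}(V)=\max_{I'\subseteq I,\ |I'|=\dim V}\Big(\deg\det(M_I^{-T}Y)_{I'}+\sum_{i\in I'}e_i(a)\Big).\tag{8}$$
Use the right side to define $\delta_a(V)$ for all real $a$. At an endpoint of two intervals, the two choices of $g_a$ differ by a bounded left factor with bounded inverse, so they give the same value.

The degrees in (8) take finitely many values as $V$ varies. Hence there are only finitely many functions $a\mapsto\delta_a(V)$. They are continuous, nondecreasing, and piecewise linear with rational coefficients. The same is true of
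$$\Delta(a)=\min_{V\ne0}\delta_a(V).$$

Choose $i$ with $y_i>0$. Lemma 5 gives $e_i(a)\le a-\deg y_i$. Row $i$ belongs to some basis, so
$$\Delta(a)\le\delta_a(\mathbb R^k)=\min_I\Big(\sum_{j\in I}e_j(a)-\deg\det M_I\Big)\to-\infty\quad\text{as }a\to-\infty.$$

Two cases remain. In each we choose a rational $a_0$ and work on the interval immediately to its right. We write $g=g_{a_0}$ and let $I_1$ index the functions $e_i$, $i\in I$, that have slope $1$ there. On that interval, $g_a$ is obtained from $g$ by multiplying the rows in $I_1$ by $t^{a-a_0}$.

*Step 4: the case in which $\Delta(a)\le0$ for all $a$.* Take $a_0$ in the last interval, so large that $\delta_{a_0}(V)\le0$ implies $\delta_a(V)\le0$ for all $a$. Apply Lemma 1(c) to $g$ to obtain $\Pi$, $f$, and $V$.

The rows of $g\Pi^T$ indexed by $I_1$ are zero. Otherwise one of them would belong to a nonzero maximal minor, and (8) would give $\delta_a(V)\to\infty$. Thus $g_a\Pi^T=g\Pi^T$, and $\|f\Pi g_a^T\|\le1$ for all $a\ge a_0$.

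The point $v(t)$ lies in $P(t^a)$ for some $a\ge a_0$. By (7), $\|f\Pi(v(t)-v^*)\|\le C(t)$, which proves (6).

*Step 5: the case in which $\Delta$ becomes positive.* Let $a_0$ be the largest zero of $\Delta$. It is rational, and $g$ is non-contracting. Let $[a_0,a_1]$, with $a_1>a_0$, lie in one of our intervals. We claim that the gap $\rho^*(t)=(c^1)^Tv(t)-z^*$ satisfies
$$\rho^*\preceq t^{a_0}.\tag{9}$$

We need only consider times with $\rho^*>2t^{a_0}$. For these, define $a=a(t)$ by $t^a=\min\{\rho^*/2,\,t^{a_1}\}$. Then $P(t^a)$ contains no integer point.

The flatness theorem [16] states that a convex body in $\mathbb R^k$ without integer points has width at most a constant, depending only on $k$, in some nonzero integer direction. The width of $\mathcal E_a$ in direction $w$ is $2\|g_aw\|$. So (7) provides $w(t)\in\mathbb Z^k\setminus\{0\}$ with
$$\|gw\|\preceq1,\qquad t^{a(t)-a_0}\,|(gw)_i|\preceq1\quad(i\in I_1).\tag{10}$$

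By Lemma 1(b), the function $w$ is confined. Use Lemma 4 to split these times so that each $(gw)_i$ is either zero or $\asymp t^{d_i}$. On a piece where $d_i\ge0$ for some $i\in I_1$, (10) gives $t^{a(t)-a_0}\preceq1$. This implies (9) on that piece, because $t^{a_1-a_0}\to\infty$.

On any other piece, there is a rational $a'\in(a_0,a_1]$ with $\|g_{a'}w\|\preceq1$. Put $\theta=\Delta(a')/k>0$. The matrix $t^{-\theta}g_{a'}$ is non-contracting, so Lemma 1(b) and (4) give $\|g_{a'}w\|\succeq t^\theta$. Such a piece is therefore negligible. This proves (9).

By convexity,
$$v(t)-v^*\in\max\{1,\rho^*t^{-a_0}\}\,\big(P(t^{a_0})-v^*\big).$$
Hence (7) and (9) give $\|g^{-T}(v(t)-v^*)\|\preceq1$. Since $\Delta(a_0)=0$, Lemma 1(c) applies to $g$ and yields (6) with $\ell=\Pi v^*$. ■

We return to $MIP(t)$. At feasible times, let $x^0(t)$ be its lexicographically least optimal solution. For $1\le i\le n$, let $x^i(t)$ be the lexicographically least of the optimal solutions that maximize $x_i$. Then $B(t)$ is the union of the supports of these solutions.

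**Lemma 7** *Under Assumptions 1 and 2, there are a reduced frame $h$ on some $\mathbb Z^p$ and a finite set $\Xi$ of $\mathbb F$-affine maps $\mathbb R^p\to\mathbb R^n$ with the following properties. Each map sends $\mathbb Z^p$ to vectors whose $J$-components are integers. For each $\varepsilon>0$ and all sufficiently large $R$, the solutions $x^0(t),\dots,x^n(t)$ are among the candidates*
$$\xi(t,u),\qquad \xi\in\Xi,\quad u\in\mathcal W_R(t),$$
*at all feasible times outside a set of upper density $\varepsilon$.*

**Proof:** Fix $i$. The continuous part of $x^i(t)$ is a vertex of the polyhedron obtained by fixing the integer part. Its support $S$ therefore indexes linearly independent columns of $A$. Split the feasible times according to $S$.

Define $\xi_S(t,v)$ by
$$x_J=v,\qquad x_S=(A_S^TA_S)^{-1}A_S^T(b-A_Jv),$$
with all other components zero. The conditions $A\xi_S=b$ and $\xi_S\ge0$ have the form $Mv\le\beta$, with $M$ over $\mathbb F_{\mathbb Q}$.

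On the piece belonging to $S$, the vector $x^i_J(t)$ is the lexicographic minimizer of the pulled-back objectives over the integer solutions of this system. These objectives span, since they include the coordinates of $v$. Assumption 2 gives the remaining hypothesis of Lemma 6. Thus $x^i_J$ is confined.

Let $\varphi$ be the direct sum of the finitely many frames obtained for all $i$ and all pieces, and let $h$ be its reduced form. Let $\Xi$ consist of the maps that select one block of $u$ and apply some $\xi_S$. Place $x^i_J(t)$ in the block of its own frame, and fill the other blocks by (3). This gives $u(t)$ with $\|hu\|\preceq1$ and $x^i(t)=\xi(t,u(t))$ for some $\xi\in\Xi$. ■

### 2.3 The Limiting Frequencies

**Theorem 1** *Suppose that $MIP(t)$ satisfies Assumptions 1 and 2. Then the set of times at which it is infeasible has a density. For every partition $(B|N)$, so does the set of times at which it is feasible and has optimal partition $(B|N)$.*

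**Proof:** These sets are Borel, since they are determined by comparisons among the countably many vectors $\xi_S(t,v)$ with $v$ integer.

Take $h$ and $\Xi$ from Lemma 7. Let $\Lambda$ consist of the components of
$$\xi(u),\qquad A\xi(u)-b,\qquad c^T(\xi(u)-\xi'(u')),\qquad \xi(u)-\xi'(u'),\tag{11}$$
for $\xi,\xi'\in\Xi$. Given $\varepsilon$, choose $R$ as in Lemma 7 with $R^2\notin\mathbb Z$, and take the phases of Lemma 3.

On a phase, all the functions in (11) have constant signs at the listed points of the window. Throughout the phase, therefore, the same candidates are feasible, the same feasible candidates have least cost, and these have the same supports.

If $MIP(t)$ is infeasible, no candidate is feasible. If it is feasible and $t$ is outside the exceptional set of Lemma 7, the least-cost feasible candidates are optimal and include every $x^i(t)$. The union of their supports is then $B(t)$.

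Thus each set in the theorem differs from a union of phases by a set of upper density at most $2\varepsilon$. A union of phases has a density, and $\varepsilon$ is arbitrary. ■

**Definition 1** *Under Assumptions 1 and 2, the **asymptotic optimal partition** of $MIP(t)$ is the probability distribution that assigns to each partition, and to infeasibility, its density.*

When $J$ is empty, this distribution is a point mass, as in [14]. Theorem 1 also covers data obtained by substituting $t=e^\tau$ and averaging over $\tau$, because a set with a density has the same logarithmic density.

## 3 Limit Laws for the Optimal Solution

For a linear program with data in $\mathbb F$, the optimal value has a single order of growth. An integer program can move among several.

**Example 2** Consider
$$\min\{y/t+z:\ x+y=t,\ \ y-z+s=\tfrac12,\ \ x,z\in\mathbb Z_{\ge0},\ \ y,s\ge0\}.$$
The relaxation has value $0$. Let $\{t\}$ be the fractional part of $t$. The optimal value is $\{t\}/t$ if $\{t\}\le\frac12$, and $1+\{t\}/t$ otherwise. So the gap has order $t^{-1}$ half of the time and order $1$ half of the time.

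If the right-hand side $t$ is replaced by $\log t$, the times with $z=0$ have no density. Thus the non-oscillation condition of [14] does not suffice for integer programs, even when the matrix is constant and integral.

Under our assumptions, finitely many scales always suffice, and each carries a limit law.

**Theorem 2** *Suppose that $MIP(t)$ satisfies Assumptions 1 and 2, and let $\Theta$ be its set of feasible times. Let $\ell$ be an $\mathbb F$-affine function, and put $F(t)=\ell(t,x^0(t))$ on $\Theta$. Then $\{t\in\Theta:F(t)=0\}$ has a density $\nu^0$. There are finite Borel measures $\nu_e$ on $\mathbb R\setminus\{0\}$, indexed by $e\in\mathbb Q$ and zero for all but finitely many $e$, such that*
$$\lim_{T\to\infty}\frac1T\int_{\Theta\cap[0,T]}\psi(t^{-e}F(t))\,dt=\int\psi\,d\nu_e\tag{12}$$
*for every continuous $\psi$ with compact support in $\mathbb R\setminus\{0\}$. No mass is lost between the scales:*
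$$\nu^0+\sum_e\nu_e(\mathbb R\setminus\{0\})=\operatorname{dens}\Theta.\tag{13}$$

**Proof:** Add the functions $\ell(\xi(u))$ to (11), and let $E$ be given by Lemma 3. Fix $\varepsilon$ and choose phases as in the proof of Theorem 1.

On a phase with a feasible candidate, the signs in (11) select a fixed candidate that has least cost and is lexicographically least among those. Outside the exceptional set, it equals $x^0(t)$. Hence, outside a set of upper density $2\varepsilon$, each phase is of one of three kinds: the program is infeasible, or $F=0$, or $F/(\alpha t^{e'})$ is within $\varepsilon$ of $1$ for fixed $\alpha\ne0$ and $e'\in E$. The existence of $\nu^0$ follows as before.

Phases with $e'\ne e$ contribute nothing to the limit in (12). Let $\Sigma$ be the sum of $\psi(\alpha)$ over the phases with $e'=e$, weighted by their densities. Every limit point of the averages in (12) is within
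$$4\varepsilon\|\psi\|_\infty+\sup_{\alpha\ne0,\ |s-1|\le\varepsilon}|\psi(s\alpha)-\psi(\alpha)|$$
of $\Sigma$. This bound tends to zero with $\varepsilon$, so the averages converge. The Riesz representation theorem gives $\nu_e$, and $\nu_e=0$ for $e\notin E$.

Let $0\le\psi\le1$. For large $t$, at most one of the conditions $F(t)=0$ and $\psi(t^{-e}F(t))>0$, $e\in E$, holds. This gives "$\le$" in (13). Conversely, fix $\varepsilon$ and take $\psi=1$ on the finitely many intervals $\alpha[1-\varepsilon,1+\varepsilon]$. Then
$$\nu^0+\sum_e\int\psi\,d\nu_e\ge\operatorname{dens}\Theta-2\varepsilon.$$
Letting $\varepsilon\to0$ proves (13). ■

Suppose that $LP(t)$ is feasible for large $t$. Its asymptotic center solution $x^*(t)$ is the analytic center of its optimal face [14]. This point is uniquely determined by polynomial equations and inequalities in the data. Since $\mathbb F$ is real closed, $x^*\in\mathbb F^n$, and we obtain the following.

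**Corollary 1** *Under Assumptions 1 and 2, with $LP(t)$ feasible for large $t$, the conclusions of Theorem 2 hold for the integrality gap $c^T(x^0-x^*)$ and for every component of $x^0-x^*$.*

## 4 Economic Applications

The Nonsubstitution Theorem concerns an economy with constant returns, one kind of labor, and no joint production. It states that one technique is optimal for all demands. Indivisibilities, whose role in production theory was studied by Scarf [23], invalidate this conclusion. We show that under suitable conditions it is restored for long-run frequencies.

### 4.1 Indivisible Processes

We use the model of [14], except that each of the $m$ processes must be run an integer number of times. Let $C(t)$ be the $m\times n$ matrix whose row $i$ is the output of one run of process $i$, less $1+r(t)$ times its inputs. Here $r(t)$ is the profit rate. Let $l(t)>0$ be the labor requirements, and let $d$ be the demand. The program is
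$$IP_{\rm econ}(t,d)\qquad\min\{l^T(t)x:\ C^T(t)x-s=d,\ \ x\in\mathbb Z^m_{\ge0},\ \ s\ge0\}.$$
Its optimal partition records which processes can be used, and which commodities can be overproduced, in an optimal plan.

Throughout this section, $C$ has entries in $\mathbb F_{\mathbb Q}$ and $l$ has entries in $\mathbb F$. Assumption 2 holds because $l>0$. Theorem 1 therefore gives the following result, which permits arbitrary joint production.

**Corollary 2** *For every demand path $d\in\mathbb F^n$, each collection of processes is the collection of optimal processes on a set of times that has a density.*

These densities can depend on the demand path.

**Example 3** Each of two commodities can be made from labor alone in two ways. A large process yields $2$ units from $3$ units of labor, and a small process yields $1$ unit from $2$ units of labor. If processes were divisible, only the large ones would be used. With integer runs, the small process for commodity $j$ is used exactly when $\lceil d_j\rceil$ is odd.

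Let $d=(\theta_1t,\theta_2t)$. Both small processes run together one quarter of the time if $\theta_1/\theta_2$ is irrational, but one half of the time if $\theta_1=\theta_2$.

### 4.2 A Nonsubstitution Theorem for Frequencies

In Example 3, the dependence on demand is limited to a null set of vectors $\theta$. We show that the same holds when technology, labor requirements, and profit all change with time, provided demand grows quickly enough.

**Assumption 3** *For large $t$, each row of $C(t)$ has at most one positive entry, and the linear relaxation with demand $\mathbf 1=(1,\dots,1)^T$ has exactly one optimal solution.*

The first condition holds when there is no joint production. The second says that the divisible economy has a unique best technique.

**Theorem 3** *Under Assumption 3, there are a number $\kappa$ and a probability distribution $\pi$ on partitions, depending only on $C$ and $l$, with the following property. Let $d_1,\dots,d_n\in\mathbb F$ be positive and of degree greater than $\kappa$. For Lebesgue almost every $\theta\in(0,\infty)^n$, the economy with demand*
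$$(\theta_1d_1(t),\dots,\theta_nd_n(t))$$
*has asymptotic optimal partition $\pi$. For almost every $\theta$, the limit laws of its integrality gap also depend only on $C$ and $l$.*

**Proof:** Consider the relaxation with demand $\mathbf 1$. Its unique optimal solution is basic, and it must use a different process for each commodity. Its support is therefore a set $\sigma$ of exactly $n$ processes. This set is constant for large $t$, because it is determined by finitely many signs in $\mathbb F$. Let $\tau$ index the other processes.

Order $\sigma$ by commodity. The matrix $C_\sigma$ has nonpositive off-diagonal entries, and $C_\sigma^Tx_\sigma>0$ for some $x_\sigma>0$. It is thus a nonsingular M-matrix, and $C_\sigma^{-1}\ge0$ [7]. The optimum is unique and nondegenerate, so its reduced costs are positive:
$$y=C_\sigma^{-1}l_\sigma>0,\qquad \bar l=l_\tau-C_\tau y>0.$$
For every demand $d$, the equation $C^Tx-s=d$ gives
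$$l^Tx=y^Td+y^Ts+\bar l^{\,T}x_\tau.\tag{14}$$

Following Gomory [12], form the corner relaxation by dropping the condition $x_\sigma\ge0$ while keeping integrality. It is feasible for every $d\in\mathbb R^n$. To see this, let $\rho$ be the sum of the absolute values of the entries of $C$, and take
$$x_\tau=0,\qquad x_\sigma=\lceil C_\sigma^{-T}(d+\rho\mathbf 1)\rceil.$$
Then $0\le s\le2\rho\mathbf 1$.

By (14), the corner relaxation has optimal solutions, and all of them satisfy $y^Ts+\bar l^{\,T}x_\tau\le2\rho\,y^T\mathbf 1$. So $x_\tau$ is bounded by a power of $t$, uniformly in $d$. Choose $\kappa$ larger than the degrees of the entries of $C$, and so large that $C_\tau^Tx_\tau\le t^\kappa\mathbf 1$ for all these solutions. If $d>t^\kappa\mathbf 1$, then
$$x_\sigma=C_\sigma^{-T}(d+s-C_\tau^Tx_\tau)>0.$$
For such $d$, the corner relaxation and $IP_{\rm econ}(t,d)$ have the same optimal solutions.

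Fix a partition $(B|N)$. Let $\chi(t,d)=1$ if $B$ is the union of $\sigma$ and the supports of the optimal pairs $(x_\tau,s)$ of the corner relaxation. Otherwise let $\chi(t,d)=0$. This Borel function is periodic in $d$ under the lattice $C_\sigma^T(t)\mathbb Z^n$. Its mean $\bar\chi(t)$ over a period cell depends only on $C$ and $l$.

Put $D(t)=\operatorname{diag}(d_j(t))$. For every $\theta>0$, we have $D(t)\theta>t^\kappa\mathbf 1$ for large $t$. By Theorem 1, the time average of $\chi(t,D(t)\theta)$ converges to the frequency $p(\theta)$ of $(B|N)$. This step uses the fact that Assumption 1 allows real coefficients in the right-hand side.

The function $\theta\mapsto\chi(t,D(t)\theta)$ is periodic under $D^{-1}C_\sigma^T\mathbb Z^n$, and $D^{-1}C_\sigma^T\to0$. Hence, for every compact box $K\subset(0,\infty)^n$,
$$\int_K\chi(t,D(t)\theta)\,d\theta=\operatorname{vol}(K)\,\bar\chi(t)+o(1).$$
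Average over $t$, and apply Fubini's theorem and dominated convergence. It follows that the time average of $\bar\chi$ has a limit $\pi(B|N)$, and that
$$\int_Kp(\theta)\,d\theta=\operatorname{vol}(K)\,\pi(B|N).$$
Since $K$ is arbitrary, $p(\theta)=\pi(B|N)$ almost everywhere.

By (14), the integrality gap is the minimum of $y^Ts+\bar l^{\,T}x_\tau$ in the corner relaxation, which is also periodic in $d$. Repeat the argument with $\psi(t^{-e}\cdot\text{gap})$ in place of $\chi$ and Theorem 2 in place of Theorem 1. Rational $e$ and a countable family of functions $\psi$ determine all the measures $\nu_e$, so one null set suffices. ■

Thus demand determines which processes run on a given date. Under the hypotheses of Theorem 3, and outside a null set of rescalings, it has no effect on how often they run.

## 5 Conclusions and Directions for Further Research

Under Assumptions 1 and 2, a time-dependent mixed-integer program reaches a steady state in distribution. Its optimal partition has limiting frequencies, and its lexicographically least optimal solution obeys limit laws on finitely many scales. The rationality of the matrix coefficients cannot be dropped. Under Assumption 3, the frequencies of a rapidly growing economy satisfy a Nonsubstitution Theorem for almost every rescaling of demand.

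Several questions remain open.

- Our proof gives neither a rate of convergence nor an algorithm. Can the frequencies be computed for data in $\mathbb Q(t)$? Which real numbers occur?
- Example 1 rules out natural densities for irrational matrix coefficients in general. Do logarithmic densities exist for almost every choice of real coefficients?
- Does Theorem 3 hold when several divisible techniques are tied? In that case the corner relaxation need not attain its infimum.
- Is the exceptional set in Theorem 3 contained in a countable union of hyperplanes?
- Do statements with one more quantifier, such as feasibility for every right-hand side in a moving polytope, also have densities?
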